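\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\title{\bf A Short Proof of Kantorovich Distance Bounds for Empirical Measures of the Laguerre Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\W{\mathrm{W}}
\def\WE{\mathcal{W}}
\def\d{\textup{d}}
\def\bk{\mathbf{k}}
\def\bl{\mathbf{l}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{remark}[theorem]{Remark}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the bounds of Li and Wu on the quadratic Kantorovich distance between the Laguerre measure of order $\alpha$ on $(0,\infty)^N$ and the empirical measure of an i.i.d. sample. A histogram replaces the Laguerre semigroup, and Bessel's inequality for Haar functions replaces the heat kernel estimates. The argument covers every $\alpha\in(-1,\infty)^N$ and gives rates that depend only on the dimension.
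\end{abstract}

\section{Introduction}
Let $\mathfrak{m}$ be a Borel probability measure on a separable metric space $(\mathbb{M},d)$, and let $\mathfrak{m}_n$ be the empirical measure of $n$ independent points with law $\mathfrak{m}$. Almost surely, $\mathfrak{m}_n$ tends weakly to $\mathfrak{m}$. The speed is commonly measured by the quadratic Kantorovich (or Wasserstein) distance
$$\W_2(\mu,\nu)=\inf_{\pi}\Big(\int_{\mathbb{M}\times\mathbb{M}}d(x,y)^2\,\pi(\d x,\d y)\Big)^{1/2},$$
where $\pi$ runs over the couplings of $\mu$ and $\nu$; see \cite{Villani}.

The order of $\E[\W_2(\mathfrak{m}_n,\mathfrak{m})^2]$ has been studied extensively; see \cite{AKT,AST} for uniform laws, and \cite{DSS,FG} for bounds under moment conditions, which never decay faster than $n^{-1/2}$. For the Gaussian law on $\R^N$, the order is $(\log\log n)/n$ if $N=1$ \cite{BL}, $(\log n)^2/n$ if $N=2$ \cite{Ledoux,Talagrand}, and $n^{-2/N}$ if $N\geq3$ \cite{LZ}; see \cite{CP,CGPT} for exact constants and other radial laws. Li and Wu \cite{LW} obtained upper bounds for the Laguerre model, whose law is a product of Gamma distributions. Following \cite{AST,Ledoux}, they smooth the empirical measure by the associated diffusion semigroup. This requires a curvature-dimension condition, Bessel function estimates for the Laguerre kernel, and integration of that kernel over several regimes of space and time.

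The purpose of this note is to prove their theorem without any semigroup. We smooth by a histogram and expand it in Haar functions adapted to the measure. Everything then reduces to two estimates on the primitives of one-dimensional Haar functions, \eqref{each} and \eqref{all} below, each of which takes a few lines. Beyond basic integration theory and the triangle inequality for $\W_2$, we use only Kantorovich duality on a cube and Rademacher's theorem.

Several ingredients are borrowed. The truncation is that of \cite{BGV,Ledoux}, and the plan of smoothing and then bounding a negative Sobolev norm is due to \cite{AST}; both are also used in \cite{LW}. The transport inequality \eqref{peyre} is Peyre's \cite{Peyre}; see also \cite{Ledoux}. Dyadic subdivision in matching problems goes back to \cite{AKT}, and Haar functions adapted to a measure are classical; see e.g. \cite{GS}. The closest method is that of Niles-Weed and Berthet \cite{NWB}, who control Kantorovich distances through wavelet expansions; see also Divol's short Fourier argument \cite{Divol}. The negative Sobolev and Besov bounds in those two papers need a density bounded from below. Our observation is that, when the Haar functions are adapted to a product measure, unimodality of the factors can replace that lower bound.

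Section 2 describes the model and states the results, and Section 3 contains the proofs.

\section{Preliminaries and main results}
Let $N\in\mathbb{N}$, $\R_>=(0,\infty)$ and $\alpha=(\alpha_1,\dots,\alpha_N)\in(-1,\infty)^N$, and put $\alpha_\star=\alpha_1+\dots+\alpha_N$. The Laguerre model is the space $\R_>^N$ with the probability measure and the metric
$$\mu^\alpha(\d x)=\prod_{i=1}^N\frac{x_i^{\alpha_i}e^{-x_i}}{\Gamma(1+\alpha_i)}\,\d x,\qquad
\varrho_N(x,y)=2\Big(\sum_{i=1}^N\big(\sqrt{x_i}-\sqrt{y_i}\big)^2\Big)^{1/2}.$$
These are the invariant measure and the intrinsic metric of the Laguerre operator, which itself plays no role below. From now on $\W_2$ refers to $\varrho_N$. As in \cite{LW}, $a\preceq b$ stands for $a\leq Cb$ with $C$ depending only on $N$ and $\alpha$.

\begin{theorem}\label{main}
Let $\alpha\in(-1,\infty)^N$, let $X_1,\dots,X_n$ be independent with law $\mu^\alpha$, and put $\mu_n=\frac1n\sum_{j=1}^n\delta_{X_j}$. For every $n\geq3$,
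\begin{equation}\label{rates}
\E\big[\W_2(\mu_n,\mu^\alpha)^2\big]\preceq
\begin{cases}
n^{-1}\log\log n,& N=1,\\
n^{-1}(\log n)^2,& N=2,\\
n^{-2/N}\log n,& N\geq3.
\end{cases}
\end{equation}
\end{theorem}

This contains the main theorem of Li and Wu, which reads as follows.

\begin{corollary}[{\cite[Theorem 2.1]{LW}}]\label{cor}
If $\alpha\in[-1/2,\infty)^N$, then for every $n\geq3$,
$$\E\big[\W_2(\mu_n,\mu^\alpha)^2\big]\preceq
\begin{cases}
n^{-1/(\alpha_\star+N)}\log n,&\alpha_\star>1-N,\\
n^{-1}(\log n)^2,&\alpha_\star=1-N,\\
n^{-1}(\log n)^{2(\alpha_\star+N)-1},&1/2-N<\alpha_\star<1-N,\\
n^{-1}\log\log n,&\alpha_\star=1/2-N.
\end{cases}$$
\end{corollary}

We add two comments.

\begin{remark}
The rates in the two statements agree when every $\alpha_i$ equals $-1/2$. For all other $\alpha\in[-1/2,\infty)^N$, the rate in \eqref{rates} is strictly faster. For $N\geq3$, a different choice of grid also removes the factor $\log n$; see Remark \ref{nolog}.
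\end{remark}

\begin{remark}
If every $\alpha_i\geq-1/2$, then Caffarelli's contraction theorem \cite{Caffarelli}, applied in the variables $\sqrt{x_i}$, shows that $\mu^\alpha$ is a Lipschitz image of a Gaussian law on $\R^N$. In this range, therefore, our rates can also be deduced from the Gaussian theorems quoted in Section 1, by the contraction argument of \cite{Ledoux}. That route moves the work to the Gaussian case, which \cite{Ledoux,LZ} treat by estimates on the Mehler kernel. The proof below uses none of these results.
\end{remark}

\section{Proofs of the main results}
We truncate the sample, replace it by a histogram, and bound the cost of transporting the histogram by means of an explicit vector field.

\begin{proof}[Proof of Theorem \ref{main}]
Take square roots in each coordinate. Then $X_j$, $\mu_n$ and $\mu^\alpha$ become $Z_j$, $\lambda_n$ and $\lambda=\lambda^1\otimes\dots\otimes\lambda^N$, where $\lambda^i$ has density proportional to $u^{2\alpha_i+1}e^{-u^2}$ on $\R_>$. Writing $\WE$ for the quadratic Kantorovich distance of the Euclidean metric, we have $\W_2(\mu_n,\mu^\alpha)=2\WE(\lambda_n,\lambda)$.

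Let $R=\sqrt{2\log n}>1$, let $\nu^i$ be $\lambda^i$ conditioned on $(0,R]$, and let $\nu=\nu^1\otimes\dots\otimes\nu^N$. Form $Y_j$ from $Z_j$ by replacing each coordinate $Z_{j,i}$ that exceeds $R$ by an independent draw from $\nu^i$. Then $Y_1,\dots,Y_n$ are independent with law $\nu$. Denote their empirical measure by $\nu_n$.

Let $m$ be the power of $2$ with $n^{1/N}\leq m<2n^{1/N}$. Cut $(0,R]^N$ into $m^N$ half-open cubes $Q$ of side $R/m$, called cells, and define the histogram
$$f=\sum_Q\frac{\nu_n(Q)}{\nu(Q)}\mathbf{1}_Q.$$
By the triangle inequality,
\begin{equation}\label{triangle}
\W_2(\mu_n,\mu^\alpha)^2\preceq\big[\WE(\lambda_n,\nu_n)^2+\WE(\nu,\lambda)^2\big]+\WE(\nu_n,f\nu)^2+\WE(f\nu,\nu)^2.
\end{equation}
The three terms are treated in turn.

\medskip
\underline{\textsc{Part} (1)}. \emph{The truncation.} Pairing $Z_j$ with $Y_j$ shows that both $\E[\WE(\lambda_n,\nu_n)^2]$ and $\WE(\nu,\lambda)^2$ are at most $\E|Z_1-Y_1|^2$. Since $0<Y_{1,i}\leq Z_{1,i}$,
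\begin{equation}\label{part1}
\E|Z_1-Y_1|^2\leq\sum_{i=1}^N\int_R^\infty u^2\,\lambda^i(\d u)
\leq e^{-R^2/2}\sum_{i=1}^N\int_0^\infty u^2e^{u^2/2}\,\lambda^i(\d u)\preceq\frac1n.
\end{equation}

\medskip
\underline{\textsc{Part} (2)}. \emph{The smoothing.} The measures $\nu_n$ and $f\nu$ give the same mass to each cell, so they can be coupled within the cells. Hence
\begin{equation}\label{part2}
\WE(\nu_n,f\nu)^2\leq\sum_Q\nu_n(Q)\,\mathrm{diam}(Q)^2=\frac{NR^2}{m^2}.
\end{equation}

\medskip
\underline{\textsc{Part} (3)}. \emph{The histogram.} We use Peyre's inequality in the following form. If a vector field $V\in L^2(\nu;\R^N)$ satisfies $\int g\,(f-1)\,\d\nu=\int\nabla g\cdot V\,\d\nu$ for every Lipschitz function $g$ on $[0,R]^N$, then
\begin{equation}\label{peyre}
\WE(f\nu,\nu)\leq2\|V\|_{L^2(\nu)}.
\end{equation}
For completeness, here is a proof. Kantorovich duality \cite[Theorem 5.10]{Villani} provides an optimal coupling $\pi(\d x,\d y)$ of $\nu$ and $f\nu$, and Lipschitz functions $g,\tilde g$ on $[0,R]^N$, such that $\tilde g(y)\leq g(x)+|x-y|^2$ everywhere, with equality $\pi$-a.e. Taking $x=y$ gives $\tilde g\leq g$. For $\pi$-a.e. $(x,y)$, the point $x$ is an interior minimum of $g+|\cdot-y|^2$ at which $g$ is differentiable, so $\nabla g(x)=2(y-x)$. Thus $\|\nabla g\|_{L^2(\nu)}=2\WE(f\nu,\nu)$, and \eqref{peyre} follows from
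$$\WE(f\nu,\nu)^2=\int(\tilde gf-g)\,\d\nu\leq\int g\,(f-1)\,\d\nu\leq2\WE(f\nu,\nu)\|V\|_{L^2(\nu)}.$$

To construct $V$, first fix a coordinate $i$. Let $\rho$ be the density of $\nu^i$, so that $\rho(u)$ is proportional to $u^\beta e^{-u^2}$ with $\beta=2\alpha_i+1>-1$. Number the dyadic intervals by setting $I_1=(0,R]$ and letting $I_{2k},I_{2k+1}$ be the two halves of $I_k$; then $|I_k|\leq2R/k$. Let $h_0=1$. For $k\geq1$, let $h_k$ vanish outside $I_k$, be constant on each half of $I_k$, and have mean $0$ and norm $1$ in $L^2(\nu^i)$. These functions are orthonormal, because $h_k$ is constant on $I_l$ whenever $k<l$. For $k\geq1$, put
$$H_k(u)=\int_u^Rh_k\,\d\nu^i=-\int_0^uh_k\,\d\nu^i,\qquad v_k=\frac{H_k}{\rho}.$$
Integration by parts gives, for Lipschitz $g$,
\begin{equation}\label{parts}
\int gh_k\,\d\nu^i=\int g'v_k\,\d\nu^i.
\end{equation}

We need two estimates on $v_k$. The function $H_k$ vanishes outside $I_k=(a,b]$, and for $u\in I_k$ the Cauchy--Schwarz inequality gives
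$$H_k(u)^2\leq\min\Big\{\int_a^u\rho(s)\,\d s,\ \int_u^b\rho(s)\,\d s\Big\}\leq|I_k|\,\rho(u).$$
The last step holds because $\rho$ is unimodal (possibly monotone), so that $\rho\leq\rho(u)$ on one of the two sides of $u$. Dividing by $\rho(u)$ and integrating over $I_k$, we get
\begin{equation}\label{each}
\|v_k\|_{L^2(\nu^i)}^2\leq|I_k|^2\leq\frac{4R^2}{k^2}.
\end{equation}
The second estimate is used only when $N=1$. Bessel's inequality for $\mathbf{1}_{(0,u]}$ and for $\mathbf{1}_{(u,R]}$ gives, respectively,
\begin{align*}
\sum_{k\geq1}\frac{H_k(u)^2}{\rho(u)}&\leq\int_0^u\Big(\frac su\Big)^\beta e^{u^2-s^2}\,\d s\leq\frac{e}{\beta+1},&&0<u\leq1,\\
\sum_{k\geq1}\frac{H_k(u)^2}{\rho(u)}&\leq\int_u^\infty\Big(\frac su\Big)^\beta e^{u^2-s^2}\,\d s\leq\frac1u\int_0^\infty(1+t)^{|\beta|}e^{-2t}\,\d t,&&1<u\leq R,
\end{align*}
where we substituted $s=u+t/u$. Integrating in $u$, we obtain
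\begin{equation}\label{all}
\sum_{k\geq1}\|v_k\|_{L^2(\nu^i)}^2\preceq1+\log R.
\end{equation}
(The integral just estimated is essentially the functional $J_2$ of \cite{BL}.)

Now take products, marking the coordinate by a superscript. For $\bk\in\{0,\dots,m-1\}^N$, let $h_\bk(u)=\prod_ih^i_{k_i}(u_i)$. These $m^N$ functions are orthonormal in $L^2(\nu)$ and constant on each of the $m^N$ cells. They therefore span all functions that are constant on cells, and
$$f-1=\sum_{\bk\neq0}c_\bk h_\bk,\qquad c_\bk=\int fh_\bk\,\d\nu=\frac1n\sum_{j=1}^nh_\bk(Y_j).$$
By independence and orthonormality, $\E[c_\bk c_\bl]=\delta_{\bk\bl}/n$ for $\bk,\bl\neq0$.

For each $\bk\neq0$, fix an index $i$ at which $k_i$ is largest. With $e_i$ the $i$-th unit vector, set
$$V_\bk(u)=v^i_{k_i}(u_i)\prod_{l\neq i}h^l_{k_l}(u_l)\,e_i,\qquad\text{so that}\qquad\|V_\bk\|_{L^2(\nu)}=\|v^i_{k_i}\|_{L^2(\nu^i)}.$$
Applying \eqref{parts} in the variable $u_i$ gives $\int gh_\bk\,\d\nu=\int\nabla g\cdot V_\bk\,\d\nu$. So \eqref{peyre} applies to $V=\sum_{\bk\neq0}c_\bk V_\bk$, and
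\begin{equation}\label{part3}
\E\big[\WE(f\nu,\nu)^2\big]\leq4\,\E\|V\|_{L^2(\nu)}^2=\frac{4S}{n},\qquad S:=\sum_{\bk\neq0}\|V_\bk\|_{L^2(\nu)}^2.
\end{equation}

\medskip
It remains to collect the terms. Inserting \eqref{part1}, \eqref{part2} and \eqref{part3} into \eqref{triangle} yields
$$\E\big[\W_2(\mu_n,\mu^\alpha)^2\big]\preceq\frac1n+\frac{\log n}{n^{2/N}}+\frac Sn.$$
If $N=1$, then $S\preceq\log\log n$ by \eqref{all}. If $N\geq2$, we use \eqref{each}. There are $(r+1)^N-r^N\preceq r^{N-1}$ multi-indices with largest entry $r\geq1$, so
$$S\preceq R^2\sum_{r=1}^{m-1}r^{N-3}\preceq
\begin{cases}
(\log n)^2,&N=2,\\
n^{1-2/N}\log n,&N\geq3.
\end{cases}$$
This proves \eqref{rates}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\kappa=\alpha_\star+N$, so that $N\leq2\kappa$. If $\kappa>1$, then $1/\kappa<1$ and $1/\kappa\leq2/N$, so the rate in \eqref{rates} is $\preceq n^{-1/\kappa}\log n$. If $\kappa=1$, then $N\leq2$, and the rate is $\preceq n^{-1}(\log n)^2$. If $\kappa<1$, then $N=1$, and the rate is $n^{-1}\log\log n$. This is the claim for $\kappa=1/2$, and it is $\preceq n^{-1}(\log n)^{2\kappa-1}$ for $\kappa>1/2$.
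\end{proof}

We close with a refinement that is not needed for the results above.

\begin{remark}\label{nolog}
For $N\geq3$ and $\alpha\in(-1,\infty)^N$, one has $\E[\W_2(\mu_n,\mu^\alpha)^2]\preceq n^{-2/N}$. The idea, taken from \cite{LZ}, is to smooth more in the tails.

Let $\varepsilon=n^{-1/N}$. Starting from $(0,R]$, keep bisecting each interval $(a,b]$ for which $b-a>\varepsilon e^a$, and take products of the final intervals as cells. The final interval containing $u$ has length at most $\varepsilon e^u$. Since $Y_{1,i}\leq Z_{1,i}$, the inequality in \eqref{part2} gives
$$\E\big[\WE(\nu_n,f\nu)^2\big]\leq\varepsilon^2\sum_{i=1}^N\E\big[e^{2Z_{1,i}}\big]\preceq\varepsilon^2.$$
Let $B$ be the set of $k$ for which $I_k$ was bisected. There are $|B|+1$ final intervals, so the derivation of \eqref{part3} is unchanged if $\bk$ ranges over $(B\cup\{0\})^N$. Put $I_0=I_1$. By \eqref{each},
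$$\|V_\bk\|_{L^2(\nu)}^2\leq\min_i|I_{k_i}|^2\leq\prod_i|I_{k_i}|^{2/N}.$$
A bisected interval of length $\ell$ has $\ell>\varepsilon$ and left endpoint less than $\log(\ell/\varepsilon)$, so there are at most $1+\ell^{-1}\log(\ell/\varepsilon)$ such intervals. Summing over the lengths $\ell\in\{R,R/2,R/4,\dots\}$ that exceed $\varepsilon$, and using $2/N<1$, we find
$$S^{1/N}\leq R^{2/N}+\sum_\ell\Big(\ell^{2/N}+\ell^{2/N-1}\log\frac\ell\varepsilon\Big)\preceq R^{2/N}+\varepsilon^{2/N-1}.$$
Hence $S/n\preceq(R^2+\varepsilon^{2-N})/n\preceq\varepsilon^2$. Together with \eqref{triangle}, \eqref{part1} and \eqref{part3}, this proves the claim.
\end{remark}

\end{document}
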